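Claude

*Autonomous unpublished manuscript*

CYBERNETICS AND CONTROL THEORY

# ON A DIRECT PROOF OF PROPOI'S DISCRETE MAXIMUM PRINCIPLE

A. I. Propoi (⁽¹⁾, Theorem 2) showed that the maximum condition is necessary and sufficient for optimality when a discrete process is linear in the state, its inputs fill a convex set, and the terminal cost is convex and differentiable. This note gives a self-contained proof of a few lines, without reachable sets, separating hyperplanes or an auxiliary problem. The idea is to work with the shift of the final state caused by changing the control at one step. The maximum condition says that no shift lowers the cost to first order. It is necessary because shifts can be shortened, and sufficient because they add. The tools are classical: the increment method of L. I. Rozonoer ⁽²⁾ and the first-order argument of convex programming ⁽³⁾. Compared with the textbook treatment ⁽³,⁴⁾, the proof saves steps but brings no new method.

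Let a process with a given initial state $x(0)\in\mathbb R^n$ obey

$$x(k+1)=Ax(k)+\varphi(u(k)),\qquad u(k)\in U\qquad(k=0,\dots,N-1),\tag{1}$$

where $A$ is an $n\times n$ matrix and $\varphi$ maps the set $U$ into $\mathbb R^n$. Every sequence $\{u(k)\}$ in $U$ is called an admissible control.

**Problem.** Minimize $J=F(x(N))$ over the admissible controls.

Two conditions are imposed:

1. $\varphi(U)$ is a convex subset of $\mathbb R^n$.
2. $F:\mathbb R^n\to\mathbb R$ is convex and differentiable.

Both are hypotheses of Theorem 2 in ⁽¹⁾. That paper also takes $U$ compact, $\varphi$ continuous and $A$ nonsingular, and supposes that the minimum lies on the boundary of the reachable set. None of these four assumptions is needed here. To maximize a concave $F$, replace it by $-F$.

Fix an admissible control $\{u^0(k)\}$. Let $z$ be its final state, and put $g=\operatorname{grad}F(z)$. The associated adjoint system and the function $K$ are

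$$p(N)=-g,\qquad p(k)=A'p(k+1)\quad(k=N-1,\dots,1),\qquad K(p,v)=(p,\varphi(v)).\tag{2}$$

Here $A'$ is the transpose of $A$, and $(\cdot,\cdot)$ is the scalar product.

**Theorem** (Propoi). *Under conditions 1 and 2, the control $\{u^0(k)\}$ is optimal if and only if*

$$K(p(k+1),u^0(k))=\max_{v\in U}K(p(k+1),v)\qquad(k=0,\dots,N-1).\tag{3}$$

For the proof, define the shifts

$$d_k(v)=A^{N-1-k}\bigl[\varphi(v)-\varphi(u^0(k))\bigr]\qquad(v\in U).$$

Iterating (1) shows that an admissible control $\{u(k)\}$ has the final state $z+\sum_k d_k(u(k))$. Iterating (2) gives $p(k+1)=-(A')^{N-1-k}g$, and therefore

$$(g,d_k(v))=K(p(k+1),u^0(k))-K(p(k+1),v).\tag{4}$$

So (3) means that $(g,d_k(v))\ge0$ for all $k$ and $v$.

**Necessity.** Let $d=d_k(v)$ and $0<t\le1$. The set $d_k(U)$ is convex by condition 1 and contains $0=d_k(u^0(k))$, so it contains $td$. Thus $z+td$ is reached by changing the control at step $k$ alone. Optimality gives

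$$(g,d)=\lim_{t\downarrow0}\frac{F(z+td)-F(z)}{t}\ge0.$$

**Sufficiency.** Take any admissible control, and let $h=\sum_k d_k(u(k))$, so that its final state is $z+h$. By convexity, $F(z+th)\le(1-t)F(z)+tF(z+h)$ for $0<t\le1$. Hence

$$F(z+h)-F(z)\ \ge\ \lim_{t\downarrow0}\frac{F(z+th)-F(z)}{t}\ =\ \sum_{k=0}^{N-1}\bigl(g,d_k(u(k))\bigr).\tag{5}$$

Under (3) every term on the right is nonnegative, so $\{u^0(k)\}$ is optimal. This completes the proof. ∎

Apart from matrix algebra, only the definitions of convexity and of the gradient have been used. The proof in ⁽¹⁾ constructs the reachable sets, uses their convexity, and solves the problem with linear cost in a separate lemma. It then identifies a supporting hyperplane of the reachable set with the tangent plane to a level surface of $F$. That step needs further care at a corner, where the supporting hyperplane is not unique, and when $g=0$. Neither case needs separate treatment above. Maximum principles for more general discrete systems have been derived by separation ⁽⁵⁾, by nonlinear programming ⁽⁶⁾ and by Lagrange duality ⁽⁷⁾.

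The closest and shortest earlier argument known to me is the textbook one ⁽³,⁴⁾, applied with $\varphi(u(k))$ as the new controls. One regards $J$ as a function on $\varphi(U)^N$, checks that this set and this function are convex, and computes the gradient by the chain rule. One then invokes the first-order criterion for a minimum over a convex set and splits the resulting variational inequality into $N$ conditions.

In the proof above, necessity gives each of the $N$ conditions directly, so nothing has to be split. The composite function and its convexity are not needed, and the criterion is not quoted. The two limits are nevertheless those of the usual proof of that criterion. Some such overlap is to be expected, since for $N=1$, $x(0)=0$ and $\varphi(u)=u$ the theorem is the criterion itself. Variation at a single step is also a standard device. It is combined with convexity in the same way in ⁽⁸⁾, Theorems 16 and 18, which give stationarity conditions for interior controls and differentiable dynamics.

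The proof also yields a stopping test for computations. Let $\{u^0(k)\}$ be any admissible control, and suppose that the maxima in (3) are attained, as they are when $\varphi(U)$ is compact. Formulas (4) and (5) were obtained without assuming (3). Together they give

$$0\le F(z)-\inf J\le\sum_{k=0}^{N-1}\Bigl[\max_{v\in U}K(p(k+1),v)-K(p(k+1),u^0(k))\Bigr].\tag{6}$$

Thus the $N$ one-step maximizations bound the error of the current control. Inequality (6) is the familiar bound of the Frank–Wolfe method ⁽⁹⁾, written for the process (1).
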